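\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Interaction-Based Distributed Learning\\ on Arbitrary Score Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with hidden discrete states assign random scores to one another along the
edges of a directed graph. For this problem, Sasso, Coluccia and Notarstefano
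derived a Bayesian classifier that uses the scores of a single agent. In some
models it returns the prior however many scores the agent receives, although the
states can be learned. We determine, for every finite model, what can be learned
on all score graphs, and we learn it with a distributed polynomial-time scheme.
Two states are called equivalent if they are related by a symmetry of the model
that acts separately on evaluators and on evaluated agents. On any graph with
$N$ agents, the scheme finds the equivalence class of all but $O(N/d)$, in
expectation, of the agents with at least $d$ evaluators. If no two states are
equivalent and every agent has at least $d$ evaluators, the expected number of
errors is $O(Ne^{-cd})$, so that logarithmic in-degree gives exact recovery. No
connectivity, expansion or regularity is required. We show that the equivalence
relation, the order $N/d$, the linear growth of the exponent and the logarithmic
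dependence of the communication radius on $N$ cannot be improved. We also give a
distributed estimator of unknown parameters that is consistent for large $d$,
even in cases where the earlier relaxed likelihoods are constant.
\end{abstract}

\section{Introduction}
Devices that test one another and users who rate one another produce data of the
same kind: a score on each edge of a network, whose distribution depends on the
hidden states of the two endpoints. Such a network is seldom designed for
inference. It may contain hubs, bottlenecks, dense groups and large regions
without short cycles, so a learning scheme should not rely on its shape.

Sasso, Coluccia and Notarstefano \cite{scn,scn2} proposed a Bayesian framework
for this setting. Their main classification result \cite[Thm.~III.1]{scn} is a
closed form for the posterior of the state of an agent given the scores that it
gives and receives. We call it the \emph{one-hop classifier}. They also prove
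that the limit points of a distributed iteration are stationary points of a
relaxed likelihood \cite[Thm.~III.6]{scn}. Neither result bounds the number of
misclassified agents, and for some models the one-hop classifier learns nothing.
Here we ask for which models many evaluations suffice to learn the states,
whatever the graph, and how the agents can do so.

\textit{Literature review:}
On complete or Erd\H{o}s--R\'enyi score graphs the problem is a labeled stochastic
block model \cite{hlm}, for which sharp thresholds and efficient optimal
algorithms are known \cite{as,yp,apy}. On deterministic graphs, recovery has been
studied mainly for noisy differences of states, under conditions on expansion
\cite{abbs} or, for maximum-likelihood decoding, on cuts \cite{csg}. Worst-case
constraint graphs are allowed in \cite{ghkm} for planted Boolean constraint
satisfaction problems. General score distributions are treated on random
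geometric graphs in \cite{ggnw,gj}, where a seed is labeled and the labels are
propagated, under a distinctness assumption on the distributions. On amenable
graphs, local algorithms are asymptotically optimal once a small fraction of the
states is revealed \cite{em}. Several of these works obtain sharp constants for
their graph families, which we do not attempt. To our knowledge, no earlier
result characterizes the models that are learnable on all graphs of large degree,
with or without a bound on the running time.

Our scheme borrows several ideas. Nuclear-norm completion and its dual
certificate are due to Cand\`es and Recht \cite{cr}. Guarantees for deterministic
patterns are available under a spectral gap \cite{bj} or for dense patterns
\cite{cha}; we need neither, because we only complete entries along short paths.
The use of Grothendieck's inequality to control noise follows \cite{ss,gv}. The
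symmetries that appear below are a weighted form of the two-fold automorphisms of
\cite{lms}, and identifying a table from its sampled subarrays is standard in
graph limit theory \cite{lov}. To localize the computation we use the clustering
of \cite{mpx}.

\textit{Statement of contributions:}
First, we replace the one-hop classifier with one that learns the states up to
the symmetries of the model on every score graph, in polynomial time and with
error bounds of optimal order (Theorem~\ref{thm:main} and
Proposition~\ref{prop:lower}). In particular, a model is learnable on all graphs
by some method if and only if it is learnable by our scheme, and this happens
exactly when no two states are equivalent. Second, we show that the basic step of
the scheme needs no knowledge of the parameters. Combined with push-sum
averaging, it gives limit points that are close to the true parameters, rather
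than stationary for a relaxation (Theorem~\ref{thm:param}).

\textit{Organization:}
Section~\ref{sec:setup} describes the model and its symmetries.
Section~\ref{sec:alg} states the results and presents the scheme.
Section~\ref{sec:app} compares it with that of \cite{scn} on specific models. All
proofs are in the Appendix.

\section{Bayesian framework and its symmetries}\label{sec:setup}
We recall the set-up of \cite{scn} and then define the equivalence relation that
governs learning.

\subsection{Network model}
The \emph{score graph} is a digraph $G_S=(V,E_S)$ without loops on
$V=\{1,\dots,N\}$, $N\ge2$. If $(i,j)\in E_S$, we call $i$ an \emph{evaluator} of
$j$, and $d_j$ denotes the number of evaluators of $j$. Unlike \cite{scn}, we
allow $d_j=0$. Distances in $G_S$ ignore the orientation of the edges.

A classifier has \emph{radius} $r$ if the output $\hat x_j$ of each agent $j$
depends only on the subgraph induced by the agents within distance $r$ of $j$,
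together with its scores and the private random numbers of those agents. Such a
classifier can be run in $r+1$ rounds of exchanges between adjacent agents, with
no limit on message size. The agents know $N$ and a degree threshold $d$. In
running times, arithmetic operations and random draws have unit cost.

Only Section~\ref{sub:param} uses the time-varying communication digraph
$G_{\mathrm{cmm}}(t)$ of \cite{scn}, under the hypothesis made there.

\begin{assumption}\label{ass:comm}
For some integer $Q\ge1$, the union of the graphs $G_{\mathrm{cmm}}(\tau)$ over
$tQ\le\tau<(t+1)Q$ is strongly connected for every integer $t\ge0$.
\end{assumption}

\subsection{Probabilistic model}
The states $X_i\in\{1,\dots,C\}$, $C\ge2$, are independent with
$\Prob(X_i=\ell)=p_\ell$. Given the states, the scores $Y_{ij}\in\{1,\dots,R\}$,
$(i,j)\in E_S$, are independent with
\[
\Prob(Y_{ij}=h\mid X_i=\ell,X_j=m)=P_{\ell m}(h).
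\]
The pair $(p,P)$ is the \emph{model}. Score probabilities may vanish. We fix a
number $B$, known to the agents, such that $p_\ell\ge1/B$ for all $\ell$.

Arrange the distributions $P_{\ell m}$ in a table, and give mass $p_\ell$ to row
$\ell$ and to column $\ell$. The \emph{reduced table} is obtained by merging
identical rows and merging identical columns, adding their masses. An
\emph{isomorphism} between reduced tables is a pair of mass-preserving
bijections, one between the rows and one between the columns, that preserves all
entries. The two bijections need not be related.

\begin{definition}\label{def:equiv}
States $m$ and $m'$ are \emph{equivalent}, written $m\sim m'$, if some
isomorphism of the reduced table onto itself maps the column of $m$ to the column
of $m'$. The model is \emph{rigid} if no two distinct states are equivalent.
\end{definition}

An agent that knows only the class of its state does best by choosing a state of
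largest prior mass in that class. It then errs with probability
\[
e^\star:=1-\sum_{\text{classes }O}\ \max_{m\in O}p_m ,
\]
which is zero exactly for rigid models.

\subsection{Example: balanced models}
Call a model \emph{balanced} if the mixtures $\sum_\ell p_\ell P_{\ell m}$ and
$\sum_\ell p_\ell P_{m\ell}$ are all equal to one distribution $\bar P$. No state
then tends to receive or give higher scores than another. An example with
$C=R=2$, analogous to the equal-degree block model of \cite{clm}, is
\begin{equation}\label{eq:example}
p=\big(\tfrac13,\tfrac23\big),\qquad
P_{\ell m}(1)=\tfrac12+\theta w_\ell w_m,\qquad w=(2,-1),\qquad
0<\theta\le\tfrac1{10}.
\end{equation}
It is balanced because $\sum_\ell p_\ell w_\ell=0$. It is rigid because its two
columns are distinct and have different masses.

\section{Distributed learning on arbitrary score graphs}\label{sec:alg}
We first state the main theorem and the matching lower bounds. We then describe
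the two components of the classifier, and finally turn to unknown parameters.

\subsection{Classification (given the model)}
As in \cite[Thm.~III.1]{scn}, the agents are here given $(p,P)$.

\begin{theorem}\label{thm:main}
For every model there are constants $K,c>0$ and randomized classifiers, of radius
at most $Kd\log N$ and with running time polynomial in $N$, such that the
following holds for every integer $d\ge1$ and every score graph.
\begin{itemize}
\item[(a)] The first classifier satisfies
\[
\E\,\big|\{j:\ d_j\ge d,\ \hat x_j\not\sim X_j\}\big|\le KN/d .
\]
\item[(b)] If the model is rigid and $d_j\ge d$ for all $j$, the second
classifier satisfies
\[
\E\,\big|\{j:\ \hat x_j\ne X_j\}\big|\le KNe^{-cd}.
\]
In particular, if $d\ge(2/c)\log N$, then all agents learn their states with
probability at least $1-K/N$.
\end{itemize}
\end{theorem}
We prove the theorem in Appendix~\ref{app:main}. The next result shows in what
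sense it is optimal.

\begin{proposition}\label{prop:lower}
The following bounds hold for all classifiers, whatever their running time.
\begin{itemize}
\item[(i)] Let $G_S$ be complete bipartite, with all edges directed to the same
side, and let $j$ lie on that side. The law of the scores given $X_j=m$ depends
only on the class of $m$. Hence $\Prob(\hat x_j\ne X_j)\ge e^\star$.
\item[(ii)] Let the model be balanced and $e_0:=1-\max_\ell p_\ell$. On a
disjoint union of stars, each with $d$ edges directed to its center, the expected
number of misclassified centers is at least $e_0N/(d+1)$.
\item[(iii)] Let the model be balanced and $d\ge2$. There are arbitrarily large
graphs with all in- and out-degrees equal to $d$ on which
$\Prob(\hat x_j\ne X_j)\ge e_0$ for every $j$, whenever the radius $r$ satisfies
$2r+1<\log N/\log(2d)$.
\item[(iv)] Let all $P_{\ell m}(h)$ be at least $\kappa>0$, and let all in- and
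out-degrees equal $d$. Then $\Prob(\hat x_j\ne X_j)\ge\kappa^{2d}/B$ for every
$j$, and all agents are correct with probability at most
$\exp\big(-N\kappa^{2d}/(B(2d+1))\big)$.
\end{itemize}
\end{proposition}
See Appendix~\ref{app:lower} for the proof. By (i), the relation $\sim$ in
Theorem~\ref{thm:main}(a) cannot be refined. Applied to the rigid model
\eqref{eq:example}, statement (ii) shows that the order $N/d$ is optimal, and
(iii) that the radius must grow like $\log N$ for fixed $d$; the latter
obstruction is familiar from block models \cite{kms}. By (iv), the exponent and
the logarithmic degree in (b) are optimal up to constant factors.

A score graph is \emph{undirected} if every edge is reciprocated. In this case we
obtain a dichotomy under a minimum-degree condition alone. It is also proved in
Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:undirected}
Let $\tilde P_{\ell m}:=P_{\ell m}\otimes P_{m\ell}$ be the law of a pair of
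reciprocal scores. If $(p,\tilde P)$ is rigid, the conclusion of
Theorem~\ref{thm:main}(b) holds on every undirected score graph of minimum degree
at least $d$. Otherwise there is $e>0$ such that, for every $d$, on some
$d$-regular undirected score graph every classifier errs at every agent with
probability at least $e$.
\end{corollary}

\subsection{Parameter-free signatures}\label{sub:sig}
Let $\ell_1,\ell_2,\dots$ and $m_0,m_1,\dots$ be independent with law $p$. For an
integer $k$, let $\Phi$ list all monomials of degree at most $k$ in the entries
of an array indexed by $1\le a\le k$, $0\le b\le k$ and $1\le h\le R$. The
\emph{signature} of state $m$ and the mean signature are
\[
s(m):=\E\big[\Phi\big((P_{\ell_am_b}(h))_{a,b,h}\big)\,\big|\,m_0=m\big],
\qquad \bar s:=\sum_mp_m\,s(m).
\]

\begin{lemma}\label{lem:sig}
There is $k$, depending only on $C$ and $R$, such that in every model
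$s(m)=s(m')$ if and only if $m\sim m'$, and such that two models have the same
$\bar s$ if and only if their reduced tables are isomorphic.
\end{lemma}
Appendix~\ref{app:sig} contains the proof. We fix such a $k$.

An agent cannot evaluate its signature directly, since $G_S$ need not contain a
complete bipartite subgraph, or even a short cycle. It therefore predicts the
missing entries. The following procedure takes sets $W\subseteq U\subseteq V$ and
a real number $d\ge1$ such that each \emph{target} $j\in W$ has $d_j^U\ge d$
evaluators in $U$. It uses only the subgraph induced by $U$.

\subsubsection{Clustering}
Each $w\in U$ draws an exponential variable $\delta_w$ of mean $\sqrt d$, capped
at $2\sqrt d\log N$. Each $i\in U$ joins the cluster of the agent $w$ that
maximizes $\delta_w-\dist(i,w)$, with ties broken by identifiers. Put
$\lambda_{ij}:=1/d_j^U$ if $(i,j)\in E_S$, $j\in W$, and $i,j$ lie in the same
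cluster. Put $\lambda_{ij}:=0$ otherwise. We write
$\lambda_{i\cdot}:=\sum_j\lambda_{ij}$, $\lambda_{\cdot j}:=\sum_i\lambda_{ij}$,
and
\[
\av{F_{ij}}:=\sum_{i,j}\lambda_{ij}F_{ij},\qquad
\|F_{ij}\|_\lambda:=\sup_{|f_i|,|g_j|\le1}\av{F_{ij}\,f_i^\top g_j}.
\]
The supremum is over vectors of any dimension, and $|\cdot|$ denotes the
Euclidean or Frobenius norm.

\subsubsection{Completion}
For each score $h$, let $z_{ij}:=\one\{Y_{ij}=h\}$ and solve
\begin{equation}\label{eq:sdp}
\min_{|u_i|^2,\,|v_j|^2\le B}\quad
\av{|u_i|^2+|v_j|^2}+(2B+1)\,\|z_{ij}-u_i^\top v_j\|_\lambda
\end{equation}
over vectors of any dimension. The cost is a sum over the clusters. Each cluster
solves its own part, with an additive error of at most $1/\sqrt d$ per target.
For all $i,j$ in a cluster, adjacent or not, let $\hat P_{ij}(h)$ be
$u_i^\top v_j$ clipped to $[0,1]$.

Problem \eqref{eq:sdp} is a semidefinite program in the Gram matrix of the
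vectors. Indeed, by semidefinite duality, $\|F_{ij}\|_\lambda$ is the least trace
of a diagonal matrix that dominates
$\frac12\big(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\big)$, where
$Z_{ij}=\lambda_{ij}F_{ij}$.

\subsubsection{Sampling}
A \emph{backward step} moves from $j$ to $i$ with probability
$\lambda_{ij}/\lambda_{\cdot j}$. A \emph{forward step} moves from $i$ to $j$
with probability $\lambda_{ij}/\lambda_{i\cdot}$. Starting each time from itself,
a target $j$ independently draws $i_1,\dots,i_k$ by a backward step, and
$j_1,\dots,j_k$ by a backward step followed by a forward step. It sets $j_0:=j$
and evaluates $\Phi$ on the array $(\hat P_{i_aj_b}(h))_{a,b,h}$. Its output
$\hat s_j$ is the average of $\lceil d\rceil$ independent such evaluations. If
$\lambda_{\cdot j}=0$, it sets $\hat s_j:=0$.

\begin{proposition}\label{prop:sig}
The procedure has radius $O(\sqrt d\log N)$ and runs in polynomial time. There is
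$K_1$, depending only on $B$, $C$ and $R$, such that
\[
\sum_{j\in W}\E\,|\hat s_j-s(X_j)|^2\le K_1\sqrt{|U|\,|W|/d}.
\]
\end{proposition}
This is proved in Appendix~\ref{app:completion}.

\subsection{Calibrated voting}\label{sub:vote}
Proposition~\ref{prop:sig} controls only an average over the targets, and at a
slow rate. We improve the rate by voting over disjoint subnetworks. The agents
for which voting is unreliable are detected by simulation and treated later.

Let $U,W,d$ be as above, let $T$ be an integer with $1\le T\le d/2$, and put
$d_0:=d/(2T)$. For $j\in W$ and $S\subseteq U$, the \emph{vote of $S$ on $j$} is
defined as follows. Run the signature procedure on $S\cup\{j\}$ with threshold
$d_0$ and fresh random numbers. Its targets are the agents of
$W\cap(S\cup\{j\})$ with at least $d_0$ evaluators in $S\cup\{j\}$. If $j$ is a
target, the vote is the class whose signature is nearest to $\hat s_j$. Otherwise
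it is a fixed default class. The voting scheme has three steps.
\begin{enumerate}
\item Each agent of $U$ joins one of the groups $S_1,\dots,S_T$, independently
and uniformly.
\item Each $j\in W$ simulates $N$ independent votes on itself. Each simulation
uses a uniformly chosen group and \emph{synthetic} states and scores drawn from
the model. The agent is \emph{accepted} if the fraction of wrong votes is at most
$1/(8B)$, and \emph{rejected} otherwise.
\item Each accepted agent computes the votes of $S_1,\dots,S_T$ on the real
scores, and outputs a state of largest prior mass in a most frequent class.
\end{enumerate}
The first two steps are called the \emph{calibration}. They are independent of
the real states and scores.

\begin{proposition}\label{prop:vote}
There is $K_2\ge2$, depending only on the model, such that the expected number of
rejected agents is at most $K_2\sqrt{|U|\,|W|\,T/d}$. Moreover, with probability
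at least $1-Ne^{-N/(32B^2)}$ the calibration is \emph{sound}, in the sense that
conditionally on it every accepted agent satisfies
$\Prob(\hat x_j\not\sim X_j)\le e^{-T/8}$.
\end{proposition}
See Appendix~\ref{app:vote} for the proof. Both classifiers of
Theorem~\ref{thm:main} apply this scheme repeatedly to the rejected agents. The
first halves $T$ at each stage. The second keeps $T$ fixed and shrinks $U$, while
agents with many already classified evaluators use the labels of those
evaluators.

\subsection{Distributed parameter-hyperparameter estimation}\label{sub:param}
Now let the model depend continuously on an unknown parameter-hyperparameter
$\omega=(\theta,\gamma)$ in a compact subset $\Omega$ of a Euclidean space, with
$p_\ell\ge1/B$ throughout $\Omega$. Let $\omega^\star$ be the true value, and let
$\Omega^\star$ be the set of all $\omega\in\Omega$ whose reduced table is
isomorphic to the true one. The points of $\Omega^\star$ cannot be told apart on
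the graphs of Proposition~\ref{prop:lower}(i).

The agents compute $\hat s_j$ with $U=W=V$ and average these vectors by push-sum.
Under Assumption~\ref{ass:comm}, the running average $\chi_j(t)$ of every agent
converges to $\chi:=N^{-1}\sum_i\hat s_i$ \cite{no}. Agent $j$ solves locally the
fixed-dimensional problem
\[
\omega_j(t)\in\argmin_{\omega\in\Omega}|\chi_j(t)-\bar s(\omega)| .
\]

\begin{theorem}\label{thm:param}
Let Assumption~\ref{ass:comm} hold and $d_j\ge d$ for all $j$. For every
$\varepsilon>0$, with probability $1-O(d^{-1/2})$, every limit point
$\hat\omega_j$ of every sequence $\omega_j(t)$ lies within distance $\varepsilon$
of $\Omega^\star$. If moreover $\Omega^\star=\{\omega^\star\}$ and $\hat x_j$
minimizes $|\hat s_j-s(m;\hat\omega_j)|$ over $m$, then the expected fraction of
agents with $\hat x_j\not\sim X_j$ is $O(d^{-1/2})$. The implied constants depend
only on the parametric family, $B$, $\omega^\star$ and $\varepsilon$.
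\end{theorem}
Appendix~\ref{app:param} gives the argument.

\section{Application to specific models}\label{sec:app}

\subsection{Learning from balanced scores}
Consider \eqref{eq:example} on a graph with no reciprocated edge. Every edge
contributes a factor $\frac12$ to the formula of \cite[Thm.~III.1]{scn}, whatever
the state. The one-hop classifier thus returns the prior and errs with
probability $\frac13$. The node-based and fully relaxed likelihoods of \cite{scn}
both equal $2^{-|E_S|}$, so every $\theta$ is stationary. In contrast, if all
$d_j\ge d$, Theorem~\ref{thm:main}(b) gives an error rate $O(e^{-cd})$. Since the
table determines $\theta$, Theorem~\ref{thm:param} estimates it consistently.

The gain persists on an open set of models. The constants in
Theorem~\ref{thm:main}(b) depend only on $B,C,R$ and on lower bounds for the gaps
$\Delta$ and $g$ of Appendices~\ref{app:vote} and~\ref{app:main}. They are
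therefore uniform near \eqref{eq:example}. On the other hand, a perturbation of
size $\varepsilon$ changes each one-hop factor by a ratio $e^{O(\varepsilon)}$. If
all in- and out-degrees equal $d$, the one-hop error is then at least
$B^{-1}e^{-O(\varepsilon)d}$. For models whose mixtures
$\sum_\ell p_\ell P_{\ell m}$ are well separated, the one-hop classifier already
has exponentially small error and is much cheaper.

\subsection{Anomaly detection and social ranking}
In the binary anomaly-detection model of \cite{scn}, with fault probability
$\gamma\in(0,1)$, the two columns have mean scores $\gamma/2$ and $1-\gamma/2$.
Isomorphisms preserve these means, so the model is rigid.

In the social-ranking model of \cite{scn} with distance $|\ell-m|$ and $R\ge2$,
the distribution $P_{\ell m}$ is an injective function of $|\ell-m|$. A symmetry
must preserve the diagonal and all distances, so it is the identity or the
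reversal $\ell\mapsto C+1-\ell$. The reversal preserves the binomial prior only
when $\gamma=\frac12$. Hence the model is rigid for every other
$\gamma\in(0,1)$, and at $\gamma=\frac12$ its classes are the sets
$\{\ell,C+1-\ell\}$.

\subsection{The categorical model}
Suppose that all entries of $(p,P)$ are unknown, with the labels ordered so that
$p_1\le\dots\le p_C$. The relaxed likelihoods of \cite{scn} depend on $P$ only
through the $C$ mixtures $\sum_\ell p_\ell P_{\ell m}$. They are thus constant on
a set of dimension $C(C-1)(R-1)$ through every interior point. By contrast,
$\Omega^\star=\{\omega^\star\}$ whenever the true table has distinct masses,
distinct rows and distinct columns. Theorem~\ref{thm:param} then recovers the
whole model.

\section{Conclusion}
Whether many evaluations suffice to learn the states on every score graph is
decided by the symmetries of the score table. When learning is possible, it can
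be done in polynomial time and, for fixed $d$, with logarithmic radius. Some
questions remain open. We have not found the best constant $c$, and the scheme
uses long messages and many semidefinite programs. The rates of
Theorem~\ref{thm:main} rely on simulating the exact model; for unknown parameters
we prove only the rate $d^{-1/2}$. Finally, rigidity is necessary and sufficient
for arbitrary digraphs and, in the form of Corollary~\ref{cor:undirected}, for
undirected graphs of large minimum degree. For the subclass of digraphs in which
every agent has many evaluators, we prove only that it is sufficient.

\appendix

\subsection{Preliminaries}\label{app:prelim}
Besides the inequalities of Hoeffding and Chernoff, we use four known facts.

(F1) \emph{Grothendieck's inequality} \cite{pis}. For a real matrix $(Z_{ij})$,
the supremum of $\sum Z_{ij}f_i^\top g_j$ over vectors of norm at most one is at
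most twice its maximum over scalars $f_i,g_j\in\{-1,1\}$.

(F2) \emph{Symmetrization and contraction} \cite[Lemma~6.3, Thm.~4.12]{lt}. Let
$\xi_i$ be independent and centered with $|\xi_i|\le1$, let $\sigma_i$ be
independent uniform signs, and let $F_i$ be $1$-Lipschitz with $F_i(0)=0$. For
every bounded set $\mathcal T$ of vectors,
\[
\E\sup_{t\in\mathcal T}\Big|\sum_i\xi_iF_i(t_i)\Big|
\le4\,\E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big| .
\]

(F3) \emph{Exponential clustering} \cite{mpx}. Without the cap, the clustering of
Section~\ref{sub:sig} separates two given adjacent agents with probability
$O(1/\sqrt d)$.

(F4) \emph{Graphs of large girth} \cite{es}. For all integers $q,g\ge3$ there is
a $q$-regular graph of girth at least $g$ with at most $q^g$ vertices.

In Appendices~\ref{app:completion}--\ref{app:main}, conditional independence of
the scores is used only between different unordered pairs of agents. The scores
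$Y_{ij}$ and $Y_{ji}$ may be dependent.

\subsection{Proof of Lemma~\ref{lem:sig}}\label{app:sig}
Consider the infinite array $(P_{\ell_am_b})_{a\ge1,b\ge0}$. Almost surely, each
state $\ell$ occurs with limiting frequency $p_\ell$ among the $\ell_a$ and among
the $m_b$. The distinct rows and columns of the array, with their frequencies,
then form a copy of the reduced table, and column $0$ marks the column of $m_0$.
Conversely, the array can be sampled from the reduced table. Hence two models
give the same law of the array if and only if their reduced tables are
isomorphic. Likewise, within one model, the laws given $m_0=m$ and given
$m_0=m'$ agree if and only if $m\sim m'$.

The entries are bounded, so these laws are determined by their moments. Each
moment is a polynomial in $(p,P)$. For each pair $m,m'$, consider the ideal
generated by the differences of the corresponding conditional moments. Consider
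also the ideal, in two copies of the variables, generated by the differences of
the unconditional moments of two models. By Hilbert's basis theorem, each of
these ideals is generated by finitely many of the differences. Choose $k$ so that
all the monomials involved occur in $\Phi$. Equality of signatures, or of mean
signatures, then implies equality of all the corresponding moments.\qed

\subsection{Proof of Proposition~\ref{prop:sig}}\label{app:completion}
Every agent is within distance $2\sqrt d\log N$ of the center that it chooses.
Hence its cluster and the weights in that cluster are determined within distance
$O(\sqrt d\log N)$. The running time is dominated by the semidefinite programs.

Put $\eta:=\sqrt{|U||W|/d}$. Throughout this proof, ``bounded'' and $O(\cdot)$
refer to constants depending only on $B,C,R$. Until the last step we condition on
the clustering, so that $\lambda$ is deterministic. Since
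$\sum\lambda_{ij}^2\le|W|/d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:eta}
\sum_i\Big(\sum_j\lambda_{ij}^2\Big)^{1/2}\le\eta,\qquad
\sum_j\Big(\sum_i\lambda_{ij}^2\Big)^{1/2}\le\eta .
\end{equation}
Define the averages $(Af)_i:=\sum_j\lambda_{ij}f_j/\lambda_{i\cdot}$ and
$(A'f)_j:=\sum_i\lambda_{ij}f_i/\lambda_{\cdot j}$, with $0/0:=0$. Fix a score
$h$, and put $M_{ij}:=P_{X_iX_j}(h)$ for all $i,j\in U$ and
$\xi_i^\ell:=\one\{X_i=\ell\}-p_\ell$. All the fluctuations that matter are
measured by
\begin{align*}
\zeta_1&:=\|z_{ij}-M_{ij}\|_\lambda,\\
\zeta_2&:=\sum_{\ell,i}\Big|\sum_j\lambda_{ij}\xi_j^\ell\Big|
        +\sum_{\ell,j}\Big|\sum_i\lambda_{ij}\xi_i^\ell\Big|,\\
\zeta_3&:=\sum_\ell\sup_{f,g}\Big|\sum_i\lambda_{i\cdot}\xi_i^\ell
          (Af)_i^\top(Ag)_i\Big|
        +\sum_\ell\sup_{f,g}\Big|\sum_j\lambda_{\cdot j}\xi_j^\ell
          (A'f)_j^\top(A'g)_j\Big|,
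\end{align*}
where $f,g$ take values in a Euclidean unit ball. A small $\zeta_3$ means that
neighborhood averages cannot correlate with the state of the agent at which they
are taken, even if $f$ and $g$ are chosen after seeing all the states.

\begin{lemma}\label{lem:zeta}
The variable $\zeta:=\eta+\zeta_1+\zeta_2+\zeta_3$ satisfies $\E\zeta=O(\eta)$.
\end{lemma}
\begin{proof}
By (F1), $\zeta_1$ is at most twice the maximum of $\av{(z_{ij}-M_{ij})f_ig_j}$
over $4^{|U|}$ choices of signs. Condition on the states and group the terms by
unordered pairs. Each of these sums is then centered and sub-Gaussian with
variance proxy at most $2\sum\lambda_{ij}^2\le2|W|/d$. The expected maximum is
therefore $O(\eta)$.

By independence, $\E|\sum_j\lambda_{ij}\xi_j^\ell|\le(\sum_j\lambda_{ij}^2)^{1/2}$,
and similarly with $i$ and $j$ exchanged. Thus $\E\zeta_2\le2C\eta$ by
\eqref{eq:eta}.

The first expression in $\zeta_3$ is a bilinear form in $f$ and $g$. By (F1) and
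the identity $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$, its supremum is at most
\[
4\sup_{f\in[-1,1]^U}\Big|\sum_i\xi_i^\ell\lambda_{i\cdot}(Af)_i^2\Big| .
\]
For $\lambda_{i\cdot}>0$ put $t_i:=\sum_j\lambda_{ij}f_j$ and
$F_i(t):=\min(t^2,\lambda_{i\cdot}^2)/(2\lambda_{i\cdot})$. Then $F_i$ is
$1$-Lipschitz and $\lambda_{i\cdot}(Af)_i^2=2F_i(t_i)$. By (F2) and
\eqref{eq:eta}, the expectation of the last display is at most
\[
32\,\E\sup_f\Big|\sum_{i,j}\sigma_i\lambda_{ij}f_j\Big|
=32\sum_j\E\Big|\sum_i\sigma_i\lambda_{ij}\Big|\le32\eta .
\]
The second expression is treated symmetrically.
\end{proof}

Define a measure on alternating walks of length three by
\[
\mu(i,j,i',j'):=\frac{\lambda_{ij}\lambda_{i'j}\lambda_{i'j'}}
{\lambda_{\cdot j}\lambda_{i'\cdot}} .
\]
Each of the pairs $(i,j)$, $(i',j)$ and $(i',j')$ has marginal $\lambda$. The
pair $(i,j')$ is in general not an edge. The next lemma is deterministic.

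\begin{lemma}\label{lem:completion}
Let $(u,v)$ be feasible for \eqref{eq:sdp}, with cost within $\eta$ of the
minimum. Then
\[
\av{(u_i^\top v_j-M_{ij})^2}
+\sum\mu(i,j,i',j')\,(u_i^\top v_{j'}-M_{ij'})^2=O(\zeta).
\]
\end{lemma}
\begin{proof}
The matrix $(\sqrt{p_\ell p_m}\,P_{\ell m}(h))$ has Frobenius norm at most one.
Its full singular value decomposition yields vectors
$\varphi(\ell),\psi(m)\in\mathbb R^C$ and a diagonal matrix $\Lambda$, with
entries in $[0,1]$, such that
\[
P_{\ell m}(h)=\varphi(\ell)^\top\Lambda\psi(m),\qquad
\sum_\ell p_\ell\varphi(\ell)\varphi(\ell)^\top
=\sum_\ell p_\ell\psi(\ell)\psi(\ell)^\top=I,
\]
and $|\varphi(\ell)|^2=|\psi(\ell)|^2=1/p_\ell\le B$. Write
$\varphi_i:=\varphi(X_i)$ and $\psi_j:=\psi(X_j)$. We have
$\varphi_i\varphi_i^\top-I=\sum_\ell\xi_i^\ell\varphi(\ell)\varphi(\ell)^\top$,
and likewise for $\psi$. The definition of $\zeta_2$ therefore gives, for all
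bounded $C\times C$ matrices $H_i$ and $H'_j$,
\begin{equation}\label{eq:rule1}
\av{\psi_j^\top H_i\psi_j}=\av{\tr H_i}+O(\zeta),\qquad
\av{\varphi_i^\top H'_j\varphi_i}=\av{\tr H'_j}+O(\zeta).
\end{equation}
Suppose further that each entry of $H_i$ is a sum of boundedly many terms
$(Af)_i^\top(Ag)_i$ with $f,g$ bounded. Then the definition of $\zeta_3$ gives
\begin{equation}\label{eq:rule2}
\av{\varphi_i^\top H_i\varphi_i}=\av{\tr H_i}+O(\zeta).
\end{equation}
The symmetric statement holds for $\psi_j$ and $A'$.

\emph{Step 1: two sums of squares.} Define the bounded matrices
$\alpha:=A(\psi v^\top)$ and $\beta:=A'(\varphi u^\top)$, and the numbers
\[
\rho:=\av{(\varphi_i^\top\psi_j)(u_i^\top v_j)},\qquad
\Gamma:=\av{|u_i|^2+|v_j|^2}-2\rho .
\]
By the definition of $\alpha$, we have $\av{\varphi_i^\top\alpha_iu_i}=\rho$ and
$\av{\psi_j^\top\alpha_iv_j}=\av{|\alpha_i|^2}$. By \eqref{eq:rule2} and
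\eqref{eq:rule1} with $H_i=\alpha_i\alpha_i^\top$, both
$\av{|\alpha_i^\top\varphi_i|^2}$ and $\av{|\alpha_i^\top\psi_j|^2}$ equal
$\av{|\alpha_i|^2}+O(\zeta)$. Expanding the squares, and arguing symmetrically
for $\beta$, we obtain
\begin{equation}\label{eq:sos}
\begin{split}
\av{|u_i-\alpha_i^\top\varphi_i|^2+|v_j-\alpha_i^\top\psi_j|^2}&=\Gamma+O(\zeta),\\
\av{|u_i-\beta_j^\top\varphi_i|^2+|v_j-\beta_j^\top\psi_j|^2}&=\Gamma+O(\zeta).
\end{split}
\end{equation}

\emph{Step 2: optimality.} The vectors $u_i^\star:=\Lambda^{1/2}\varphi_i$ and
$v_j^\star:=\Lambda^{1/2}\psi_j$ are feasible, and
$u_i^{\star\top}v_j^\star=M_{ij}$. Apply \eqref{eq:rule1} with
$H_i=\varphi_i\varphi_i^\top\Lambda$ and with $H'_j=\psi_j\psi_j^\top\Lambda$.
This shows that $\av{|u_i^\star|^2}$ and $\av{|v_j^\star|^2}$ both equal
$\av{(\varphi_i^\top\psi_j)M_{ij}}+O(\zeta)$. Let $D_{ij}:=u_i^\top v_j-M_{ij}$.
Comparing the costs of $(u,v)$ and $(u^\star,v^\star)$, and using
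$\|z_{ij}-u_i^\top v_j\|_\lambda\ge\|D_{ij}\|_\lambda-\zeta_1$, we find
\begin{align*}
\av{|u_i|^2+|v_j|^2}+(2B+1)\|D_{ij}\|_\lambda
&\le2\av{(\varphi_i^\top\psi_j)M_{ij}}+O(\zeta)\\
&\le2\rho+2B\|D_{ij}\|_\lambda+O(\zeta).
\end{align*}
Hence $\Gamma+\|D_{ij}\|_\lambda\le O(\zeta)$. Since $\Gamma\ge-O(\zeta)$ by
\eqref{eq:sos}, both $\Gamma$ and $\|D_{ij}\|_\lambda$ are $O(\zeta)$. Now
$D_{ij}$ is the inner product of $(u_i,u_i^\star)$ and $(v_j,-v_j^\star)$, whose
squared norms are at most $2B$. So
$\av{D_{ij}^2}\le2B\|D_{ij}\|_\lambda=O(\zeta)$, which is the first claim.

Write $F\approx F'$ when $\av{|F-F'|^2}=O(\zeta)$. This relation can be chained a
bounded number of times and multiplied by bounded factors. We have shown that
\begin{equation}\label{eq:approx}
u_i\approx\alpha_i^\top\varphi_i\approx\beta_j^\top\varphi_i,\qquad
v_j\approx\alpha_i^\top\psi_j,\qquad
u_i^\top v_j\approx\varphi_i^\top\Lambda\psi_j .
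\end{equation}

\emph{Step 3: $\alpha_i\approx\beta_j$.} The average of
$(\alpha_i-\beta_j)(\alpha_i-\beta_j)^\top$ over $j$, with weights
$\lambda_{ij}/\lambda_{i\cdot}$, is
\[
H_i=\alpha_i\alpha_i^\top-\alpha_i(A\beta)_i^\top-(A\beta)_i\alpha_i^\top
+\big(A(\beta\beta^\top)\big)_i .
\]
This has the form required in \eqref{eq:rule2}; for the last term take
$g\equiv1$. Consequently
\[
\av{|\alpha_i-\beta_j|^2}=\av{\tr H_i}
=\av{|(\alpha_i-\beta_j)^\top\varphi_i|^2}+O(\zeta)=O(\zeta),
\]
where the last equality follows from \eqref{eq:approx}.

\emph{Step 4: $\beta_j\beta_j^\top\approx\Lambda$.} By \eqref{eq:approx},
$w_i^\top\psi_j\approx0$ for $w_i:=(\alpha_i\alpha_i^\top-\Lambda)\varphi_i$. Then
\eqref{eq:rule1} with $H_i=w_iw_i^\top$ gives $w_i\approx0$. By Step~3,
$(\beta_j\beta_j^\top-\Lambda)\varphi_i\approx0$. Finally, \eqref{eq:rule1} with
$H'_j=(\beta_j\beta_j^\top-\Lambda)^2$ gives $\beta_j\beta_j^\top\approx\Lambda$.

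\emph{Step 5: walks.} Under $\mu$ each of the three edges has marginal $\lambda$.
So, with squared errors of total $\mu$-weight $O(\zeta)$, we may replace $u_i$ by
$\beta_j^\top\varphi_i$, then $v_{j'}$ by $\alpha_{i'}^\top\psi_{j'}$, then
$\alpha_{i'}$ by $\beta_j$, and then $\beta_j\beta_j^\top$ by $\Lambda$. These
replacements turn $u_i^\top v_{j'}$ into
$\varphi_i^\top\Lambda\psi_{j'}=M_{ij'}$.
\end{proof}

We can now bound the error of $\hat s_j$. The clusters together solve
\eqref{eq:sdp} to within $|W|/\sqrt d\le\eta$, so both lemmas apply to every $h$.
For a target with $\lambda_{\cdot j}>0$, let $s'_j$ be the mean of $\hat s_j$ over
the sampling step. Let $s''_j$ be the same mean with $\hat P_{i_aj_b}$ replaced
by $P_{X_{i_a}X_{j_b}}$. Since $\Phi$ is bounded and $\lambda_{\cdot j}\le1$,
\begin{equation}\label{eq:e1}
\sum_j\lambda_{\cdot j}\,\E|\hat s_j-s'_j|^2=O(|W|/d)=O(\eta).
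\end{equation}
When $j$ is weighted by $\lambda_{\cdot j}$, the pair $(i_a,j_0)$ has measure
$\lambda$. For $b\ge1$, the pair $(i_a,j_b)$ has the measure of $(i,j')$ under
$\mu$. Clipping does not increase errors, and $\Phi$ is Lipschitz on the unit
cube. Jensen's inequality and the two lemmas thus give
\begin{equation}\label{eq:e2}
\sum_j\lambda_{\cdot j}\,\E|s'_j-s''_j|^2=O(\eta).
\end{equation}
Given all the states, the $2k$ variables $X_{i_a}$ and $X_{j_b}$, $a,b\ge1$, are
independent. They take the value $\ell$ with probabilities
$p_\ell+(A'\xi^\ell)_j$ and $p_\ell+(A'A\xi^\ell)_j$, respectively. Comparing
with $2k$ draws from $p$ in total variation, we get
\[
|s''_j-s(X_j)|=O\Big(\sum_\ell\big(|(A'\xi^\ell)_j|+|(A'A\xi^\ell)_j|\big)\Big).
\]
The left side is bounded, so its square obeys the same estimate. Also
$\sum_j\lambda_{\cdot j}|(A'A\xi^\ell)_j|\le\sum_i\lambda_{i\cdot}|(A\xi^\ell)_i|$.
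Therefore
\begin{equation}\label{eq:e3}
\sum_j\lambda_{\cdot j}\,\E|s''_j-s(X_j)|^2=O(\E\zeta_2)=O(\eta).
\end{equation}

By \eqref{eq:e1}--\eqref{eq:e3}, the desired bound holds with weights
$\lambda_{\cdot j}$. Removing the weights costs
$O(\sum_{j\in W}(1-\lambda_{\cdot j}))$, and we average this over the clustering.
If $W$ is nonempty then $d<N$, and some $\delta_w$ reaches the cap with
probability at most $1/N\le1/d$. By (F3), $\E(1-\lambda_{\cdot j})=O(1/\sqrt d)$
for $j\in W$. The cost is thus $O(|W|/\sqrt d)=O(\eta)$.\qed

\subsection{Proof of Proposition~\ref{prop:vote}}\label{app:vote}
If there is only one class, no vote is wrong. Otherwise, by Lemma~\ref{lem:sig},
\[
\Delta:=\min_{m\not\sim m'}|s(m)-s(m')|>0 .
\]
Let $e_j(S)$ be the probability that the vote of $S$ on $j$ is not the class of
$X_j$, and put $\bar e_j:=T^{-1}\sum_te_j(S_t)$. The groups are identically
distributed, and $e_j(S)$ depends only on $S\setminus\{j\}$. Hence
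\[
\E\sum_{j\in W}\bar e_j=\sum_{j\in W}\E\,e_j(S_1)
=T\,\E\sum_{j\in W\cap S_1}e_j(S_1).
\]
For all $j\in W\cap S_1$, the vote of $S_1$ comes from the signature procedure on
the same set $S_1$ with the same targets. A wrong vote on a target requires
$|\hat s_j-s(X_j)|\ge\Delta/2$. By Proposition~\ref{prop:sig} and the
inequalities of Markov and Cauchy--Schwarz, the targets contribute at most
\[
T\,\frac{4K_1}{\Delta^2}\,\E\sqrt{|S_1|\,|W\cap S_1|/d_0}
\le\frac{4K_1}{\Delta^2}\sqrt{|U||W|/d_0}.
\]
The number of evaluators of $j\in W$ in $S_1$ is binomial with mean at least
$2d_0$, and is independent of the group of $j$. By Chernoff's bound, the
non-targets contribute at most $|W|e^{-d_0/4}\le|W|/\sqrt{d_0}$. Given the
groups, the simulated fraction of wrong votes has mean $\bar e_j$. By Markov's
inequality, the expected number of rejected agents is at most
\[
8B\big(4K_1\Delta^{-2}+1\big)\sqrt{2|U||W|T/d},
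\]
which is the first claim.

By Hoeffding's inequality, an agent with $\bar e_j>1/(4B)$ is accepted with
probability at most $e^{-N/(32B^2)}$. Fix a calibration in which no such agent is
accepted, and let $j$ be accepted. Given $X_j=m$, the $T$ real votes on $j$ are
independent, because they involve disjoint sets of other agents and disjoint sets
of pairs. Their average error probability is at most $\bar e_j/p_m\le1/4$. A
wrong class is chosen only if at least $T/2$ votes are wrong. By Hoeffding's
inequality this has probability at most $e^{-T/8}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume that $d<N$ and, by enlarging $K$, that $d$ exceeds any given
constant. Each classifier below has at most $d$ stages of calibrated voting. The
sets used at each stage are determined by the earlier calibrations, so they are
independent of the real states and scores. Some calibration is unsound with
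probability at most $N^2e^{-N/(32B^2)}=O(e^{-d/(64B^2)})$. This event contributes
$O(Ne^{-d/(64B^2)})$ expected errors, which is within both bounds, and we omit it
from the counts below.

\emph{Part (a).} Put $x_n:=2^{-n}d/(4K_2^2)$, and let $n_*$ be the first $n\ge0$
with $x_n<1$. Start from $W_0:=\{j:d_j\ge d\}$. At stage $n<n_*$, apply
calibrated voting with $U=V$, $W=W_n$ and $T=\lfloor x_n\rfloor$, and let
$W_{n+1}$ be the set of rejected agents. The agents of $W_{n_*}$ answer
arbitrarily.

We claim that $\E|W_n|\le2^{-n}N$. This holds for $n=0$, and
Proposition~\ref{prop:vote} with Jensen's inequality gives the induction step:
\[
\E|W_{n+1}|\le K_2\sqrt{N\cdot2^{-n}N\cdot x_n/d}=2^{-n-1}N .
\]
Since $\lfloor x_n\rfloor\ge x_n/2$ for $n<n_*$, the expected number of wrong
classes in $W_0$ is at most
\[
2^{-n_*}N+\sum_{n<n_*}2^{-n}Ne^{-x_n/16}
\le\frac{4K_2^2N}{d}\Big(1+\sum_{n<n_*}x_ne^{-x_n/16}\Big).
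\]
The last sum is bounded by an absolute constant, because the $x_n$ form a
geometric sequence of ratio $1/2$. There are $O(\log d)$ stages, each of radius
$O(\sqrt d\log N)$, so the total radius is $O(d\log N)$.

\emph{Part (b).} The columns of a rigid model are distinct, so
\[
g:=\min_{m\ne m'}\ \max_{\ell,h}\ p_\ell\,|P_{\ell m}(h)-P_{\ell m'}(h)|\in(0,1].
\]
Put $T:=\lfloor d\,(g/10)^2/(2K_2^2)\rfloor$, which is at least one for large
$d$, and $U_0:=V$. At stage $n=0,\dots,d-1$, the agents outside $U_n$ have
already been classified, and those in $U_n$ proceed as follows.
\begin{itemize}
\item If the set $I_j$ of evaluators of $j$ outside $U_n$ has at least $d/2$
elements, then $j$ computes the empirical law of the pairs $(\hat x_i,Y_{ij})$,
$i\in I_j$. It outputs the state $m$ for which
$(p_\ell P_{\ell m}(h))_{\ell,h}$ is nearest to this law in the maximum norm.
\item The remaining agents have at least $d/2$ evaluators in $U_n$. They form the
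set $W$ of a calibrated voting with $U=U_n$, threshold $d/2$ and $T$ groups. The
rejected agents form $U_{n+1}$.
\end{itemize}
The agents of $U_d$ answer arbitrarily. By Proposition~\ref{prop:vote} and the
choice of $T$,
\begin{equation}\label{eq:shrink}
\E|U_n|\le(g/10)^nN .
\end{equation}

Condition on all the calibrations, assumed sound, and put
$\varepsilon:=\max\{e^{-T/8},\,2CRe^{-dg^2/16}\}$. We show by induction that an
agent classified at stage $n$ errs with probability at most
$(5/g)^n\varepsilon$. For an agent classified by voting this follows from
soundness and rigidity, and this covers stage $0$.

Let $j$ be classified by the first rule at stage $n\ge1$. Given $X_j=m$, the
pairs $(X_i,Y_{ij})$, $i\in I_j$, are independent with law
$p_\ell P_{\ell m}(h)$. By Hoeffding's inequality, their empirical law deviates
from it by $g/4$ or more with probability at most $\varepsilon$. By the induction
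hypothesis and Markov's inequality, the fraction of $i\in I_j$ with
$\hat x_i\ne X_i$ reaches $g/4$ with unconditional probability at most
$(4/g)(5/g)^{n-1}\varepsilon$. If neither event occurs, the law computed by $j$
is at distance less than $g/2$ from the one corresponding to $X_j$, and so
$\hat x_j=X_j$. Since $1+(4/g)(5/g)^{n-1}\le(5/g)^n$, the induction is complete.

The error bound grows with the stage, but by \eqref{eq:shrink} the number of
agents concerned shrinks faster. The expected number of errors is at most
\[
\sum_{n<d}(g/10)^nN\,(5/g)^n\varepsilon+(g/10)^dN\le2N\varepsilon+10^{-d}N,
\]
which is $O(Ne^{-cd})$ because $T$ grows linearly in $d$. Here the threshold
$d_0$ of the votes is bounded, so each of the $d$ stages has radius $O(\log N)$.

In both parts, each agent runs the signature procedure at most $N+T$ times per
stage, so the running time is polynomial. The last assertion of (b) follows from
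Markov's inequality.\qed

\subsection{Proof of Proposition~\ref{prop:lower} and
Corollary~\ref{cor:undirected}}\label{app:lower}
(i) On this graph each agent acts only as a row or only as a column. The scores
can therefore be generated by drawing rows and columns of the reduced table
according to their masses. An isomorphism that maps the column of $m$ to that of
$m'$ transforms this sampling given $X_j=m$ into the sampling given $X_j=m'$,
without changing any score distribution. So the two laws agree. Within each
class the posterior of $X_j$ is then proportional to the prior, and even a
classifier that is told the class errs with probability at least $e^\star$.

(ii) In a balanced model, the scores on a forest are independent of any single
state $X_j$. Indeed, a forest with at least one edge has a leaf other than $j$.
Summing over the state of this leaf replaces its edge by the factor $\bar P(h)$,
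where $h$ is the score of the edge, and we conclude by induction. A union of
stars is a forest, so each of its $N/(d+1)$ centers is misclassified with
probability at least $e_0$.

(iii) By (F4), there are arbitrarily large $2d$-regular graphs of girth at least
$\log N/\log(2d)$. Orient each component along an Euler tour. If $2r+1$ is
smaller than the girth, every ball of radius $r$ induces a tree, and the argument
of (ii) applies.

(iv) Given all the scores and all the other states, each value of $X_j$ has
probability at least $\kappa^{2d}/B$. This proves the first claim. Choose at
least $N/(2d+1)$ pairwise non-adjacent agents. Their states are independent given
the scores and the remaining states, which proves the second claim.

For the corollary, regard $(Y_{ij},Y_{ji})$ as the score of the edge $(i,j)$. Its
table is $\tilde P$, and scores on different unordered pairs are conditionally
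independent. As noted in Appendix~\ref{app:prelim}, this suffices for
Theorem~\ref{thm:main}. If $(p,\tilde P)$ is not rigid, apply (i) with this table
to each side of the undirected complete bipartite graph with $d$ agents per
side.\qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}
The vectors $s(X_j)$ are independent and bounded, with mean
$\bar s(\omega^\star)$. Proposition~\ref{prop:sig} and $d<N$ give
\[
\E|\chi-\bar s(\omega^\star)|^2=O(d^{-1/2}+N^{-1})=O(d^{-1/2}).
\]
Since $\chi_j(t)\to\chi$ and $\bar s$ is continuous, every limit point
$\hat\omega_j$ minimizes $|\chi-\bar s(\omega)|$ over $\Omega$. Hence
$|\bar s(\hat\omega_j)-\bar s(\omega^\star)|\le2|\chi-\bar s(\omega^\star)|$. By
Lemma~\ref{lem:sig} and compactness, $|\bar s(\omega)-\bar s(\omega^\star)|$ is
bounded away from zero on the set of $\omega$ at distance at least $\varepsilon$
from $\Omega^\star$. Markov's inequality now proves the first claim.

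For the second, we may assume that there are at least two classes. Choose
$\varepsilon$ so that $|s(m;\omega)-s(m;\omega^\star)|\le\Delta/8$ for all $m$
whenever $|\omega-\omega^\star|\le\varepsilon$. Suppose that the event of the
first claim occurs and that $|\hat s_j-s(X_j;\omega^\star)|<\Delta/4$. Then
$\hat s_j$ is within $3\Delta/8$ of $s(X_j;\hat\omega_j)$, and farther than
$5\Delta/8$ from $s(m;\hat\omega_j)$ for every $m\not\sim X_j$. Thus
$\hat x_j\sim X_j$. By Proposition~\ref{prop:sig}, the expected fraction of
agents with $|\hat s_j-s(X_j;\omega^\star)|\ge\Delta/4$ is $O(d^{-1/2})$.\qed

\begin{thebibliography}{99}
\bibitem{scn} F.~Sasso, A.~Coluccia, and G.~Notarstefano, ``Interaction-based
distributed learning in cyber-physical and social networks,'' arXiv:1706.04081,
2017.
\bibitem{scn2} F.~Sasso, A.~Coluccia, and G.~Notarstefano, ``Distributed learning
from interactions in social networks,'' arXiv:1806.01003, 2018.
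\bibitem{hlm} S.~Heimlicher, M.~Lelarge, and L.~Massouli\'e, ``Community
detection in the labelled stochastic block model,'' arXiv:1209.2910, 2012.
\bibitem{as} E.~Abbe and C.~Sandon, ``Community detection in general stochastic
block models: fundamental limits and efficient recovery algorithms,''
arXiv:1503.00609, 2015.
\bibitem{yp} S.-Y. Yun and A.~Proutiere, ``Optimal cluster recovery in the
labeled stochastic block model,'' arXiv:1510.05956, 2015.
\bibitem{apy} K.~Ariu, A.~Proutiere, and S.-Y. Yun, ``Revisiting instance-optimal
cluster recovery in the labeled stochastic block model,'' arXiv:2306.12968, 2023.
\bibitem{abbs} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer, ``Decoding
binary node labels from censored edge measurements: Phase transition and
efficient recovery,'' arXiv:1404.4749, 2014.
\bibitem{csg} Y.~Chen, C.~Suh, and A.~J. Goldsmith, ``Information recovery from
pairwise measurements,'' arXiv:1504.01369, 2015.
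\bibitem{ghkm} V.~Guruswami, J.-T. Hsieh, P.~K. Kothari, and P.~Manohar,
``Efficient algorithms for semirandom planted CSPs at the refutation threshold,''
arXiv:2309.16897, 2023.
\bibitem{ggnw} J.~Gaudio, C.~Guan, X.~Niu, and E.~Wei, ``Exact label recovery in
Euclidean random graphs,'' arXiv:2407.11163, 2024.
\bibitem{gj} J.~Gaudio and A.~Jin, ``Exact recovery in the geometric hidden
community model,'' arXiv:2601.17591, 2026.
\bibitem{em} A.~El~Alaoui and A.~Montanari, ``On the computational tractability
of statistical estimation on amenable graphs,'' arXiv:1904.03313, 2019.
\bibitem{cr} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex
optimization,'' arXiv:0805.4471, 2008.
\bibitem{bj} S.~Bhojanapalli and P.~Jain, ``Universal matrix completion,''
arXiv:1402.2324, 2014.
\bibitem{cha} S.~Chatterjee, ``A deterministic theory of low rank matrix
completion,'' arXiv:1910.01079, 2019.
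\bibitem{ss} N.~Srebro and A.~Shraibman, ``Rank, trace-norm and max-norm,'' in
\emph{Proc. COLT}, 2005.
\bibitem{gv} O.~Gu\'edon and R.~Vershynin, ``Community detection in sparse
networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields},
vol.~165, 2016.
\bibitem{lms} J.~Lauri, R.~Mizzi, and R.~Scapellato, ``Two-fold automorphisms of
graphs,'' \emph{Australas. J. Combin.}, vol.~49, 2011.
\bibitem{lov} L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American
Mathematical Society, 2012.
\bibitem{mpx} G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph
decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.
\bibitem{clm} F.~Caltagirone, M.~Lelarge, and L.~Miolane, ``Recovering asymmetric
communities in the stochastic block model,'' \emph{IEEE Trans. Netw. Sci. Eng.},
vol.~5, 2018.
\bibitem{kms} V.~Kanade, E.~Mossel, and T.~Schramm, ``Global and local
information in clustering labeled block models,'' \emph{IEEE Trans. Inf. Theory},
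vol.~62, 2016.
\bibitem{no} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over
time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{pis} G.~Pisier, ``Grothendieck's theorem, past and present,''
\emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{es} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener
Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ.
Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.
\end{thebibliography}

\end{document}
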